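# Iteration Scheme with Perturbed Mapping and Gaussian Noise over the Common Fixed Points of a Finite Family of Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add Gaussian noise with covariance $Q$, scaled by the square root of the step size, to the iteration of Liou, Yao, and Chen in a separable Hilbert space. Suppose that the perturbed mapping $F$ is Lipschitzian and quadratically coercive, that $F+KQ$ is strongly monotone for some $K\ge0$, and that some translate of the common fixed point set $C$ has positive probability under the noise. For nonsummable steps that are asymptotically negligible relative to the weights, the iterates converge in distribution to a law depending only on $F$, $C$, and $Q$. The case $Q=0$ gives the original strong convergence theorem. In finite dimension with $Q$ invertible, the monotonicity hypothesis holds automatically. If $C$ is not affine and has nonempty relative interior, the condition on translates is also necessary for convergence for all admissible data.

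## 1. Introduction and preliminaries

Throughout, $H$ is a real Hilbert space and $T_1,\dots,T_N:H\to H$ are nonexpansive mappings with $C:=\bigcap_{i=1}^N\operatorname{Fix}(T_i)\ne\emptyset$. Given weights $\alpha_{ni}\in(0,1]$, the $W$-mapping of Takahashi and Shimoji [2] is $W_n:=U_{nN}$, where

$$U_{n0}=I,\qquad U_{ni}=\alpha_{ni}T_iU_{n,i-1}+(1-\alpha_{ni})I,\quad 1\le i\le N.\tag{1.1}$$

Liou, Yao, and Chen [1] combined it with Yamada's hybrid steepest descent step [3] in the scheme

$$x_{n+1}=\beta x_n+(1-\beta)\big[W_nx_n-\lambda_n\mu F(W_nx_n)\big].\tag{1.2}$$

**Theorem 1.1** (see [1]). *Let $F$ be $k$-Lipschitzian and $\eta$-strongly monotone, $0<\beta<1$, and $0<\mu<2\eta/k^2$. Suppose that the weights lie in a compact subinterval of $(0,1)$ and $\alpha_{ni}-\alpha_{n-1,i}\to0$. If $\lambda_n\in[0,1)$, $\lambda_n\to0$, and $\sum\lambda_n=\infty$, then (1.2) converges strongly to the unique $x^*\in C$ such that*

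$$\langle F(x^*),x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.3}$$

The bounds on the weights are absent from the printed statement, but some such restriction is needed. For $N=1$, $T_1=0$, and $F(x)=x-1$ on $\mathbb R$, summable weights give $x_n\to1\notin C$.

Results of this type are now available for countable families, for quasi-nonexpansive mappings, and without the condition on the increments of the weights; see [4–6]. In finite dimension, with a bounded fixed point set, Ogura and Yamada [7] weakened strong monotonicity to paramonotonicity. These results, like the stochastic variant in [8], concern iterates that settle down to solutions. They leave the following questions.

**Questions 1.2.**

(i) Does (1.2) still have a limit when it is subject to noise too large to be damped out? Is that limit determined by $C$, or does it depend on the mappings that describe $C$?

(ii) Can such noise replace the monotonicity of $F$?

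To answer them, let $H$ be separable, and let $\xi,\xi_0,\xi_1,\dots$ be independent centered Gaussian vectors in $H$ with trace-class covariance $Q$. For $\beta\in[0,1)$, $\mu>0$, and $\lambda_n\ge0$, put $\gamma_n=(1-\beta)\mu\lambda_n$ and $S_n=\beta I+(1-\beta)W_n$. We study

$$x_{n+1}=S_nx_n-\gamma_nF(W_nx_n)+\sqrt{\gamma_n}\,\xi_n,\tag{1.4}$$

which is (1.2) when $Q=0$.

The factor $\sqrt{\gamma_n}$ is critical. If it is multiplied by $\sigma_n\to0$ in the setting of Theorem 1.1, the mean square distance $e_n$ from the noiseless iterate eventually satisfies $e_{n+1}\le(1-\eta\gamma_n/2)e_n+\sigma_n^2\gamma_n\operatorname{tr}Q$, and so tends to zero.

The closest earlier results concern the projected Langevin algorithm, for which rates are known when $F$ is a gradient and $C$ is a convex body in Euclidean space [9, 10]. See [11] for a penalty version and [12] for decreasing steps without constraints. On bounded time intervals, nonexpansive retractions have been used in place of the projection [13].

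Scheme (1.4) uses neither a projection nor a retraction onto $C$. We assume no error bound for the $T_i$, the mapping $F$ need not be a gradient, and $C$ may have empty interior in an infinite-dimensional space. We obtain no rate of convergence.

Several ideas are borrowed. Steps 1 and 2 below adapt estimates for the Skorokhod problem due to Tanaka [14] and Răşcanu [15]. Step 4 is an asymptotic coupling argument in the manner of [16]. The noise-induced drift behind Theorem 2.5 is of the kind studied by Katzenberger [17].

Put $a_{ni}=\alpha_{ni}$ for $i<N$, $a_{nN}=(1-\beta)\alpha_{nN}$, and

$$c_n=a_{n1}\cdots a_{nN}\min_i(1-a_{ni}),\qquad r_n(x)^2=\sum_{i=1}^N\|T_iU_{n,i-1}x-x\|^2.$$

The mappings $W_n$ and $S_n$ are nonexpansive and fix every point of $C$. We need five lemmas.

**Lemma 1.3** (cf. [6, Theorem 3.1]). *For $x\in H$ and $p\in C$,*

$$\|S_nx-p\|^2\le\|x-p\|^2-c_nr_n(x)^2,\quad \|S_nx-x\|\le r_n(x),\quad\|T_ix-x\|\le2r_n(x).$$

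*Proof.* Let $u_i=U_{ni}x$ for $i<N$ and $u_N=S_nx$, so that $u_i=a_{ni}T_iu_{i-1}+(1-a_{ni})x$. Put $h_0=0$, $h_i=\|T_iu_{i-1}-x\|$, and $D_i=\|x-p\|^2-\|u_i-p\|^2$. Then $D_0=0$ and

$$D_i\ge a_{ni}D_{i-1}+a_{ni}(1-a_{ni})h_i^2,$$

whence $D_N\ge c_n\sum h_i^2$. Also $\|u_i-x\|\le h_i$, and therefore $\|T_ix-x\|\le h_{i-1}+h_i$. □

**Lemma 1.4** (see [18]). *If $T$ is a nonexpansive self-mapping of a Hilbert space, $y_j\rightharpoonup y$, and $y_j-Ty_j\to0$, then $Ty=y$.*

**Lemma 1.5** (see [19, Chapter III]). *Let $F$ be Lipschitzian, $q\in C$, and $\psi:[0,L]\to H$ continuous and piecewise linear. There is a unique Lipschitzian $u:[0,L]\to C$ with $u(0)=q$ such that $g:=\psi'-u'-F(u)$ satisfies, for almost every $t$,*

$$\langle g(t),p-u(t)\rangle\le0,\quad\forall p\in C.\tag{1.5}$$

For probability measures $\rho,\rho'$ on $H$, let $d(\rho,\rho')$ be the supremum of $|\int\varphi\,d\rho-\int\varphi\,d\rho'|$ over all $1$-Lipschitzian $\varphi:H\to[0,1]$. Let $\operatorname{TV}(\rho,\rho')=\sup_E|\rho(E)-\rho'(E)|$, and let $\operatorname{Ent}(\rho|\rho')$ denote relative entropy.

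**Lemma 1.6** (see [20, Chapter 11], [21, Lemmas 2.5 and 2.6]). *The metric $d$ is complete and metrizes convergence in distribution. Moreover,*

$$d\le\operatorname{TV}\le\min\Big\{\sqrt{\operatorname{Ent}/2},\ 1-\tfrac12e^{-\operatorname{Ent}}\Big\}.$$

Let $\omega$ be a Wiener process in $H$ with covariance $Q$. For a closed convex symmetric subset $B$ of the unit ball, put

$$|x|_B=\inf\{s>0:x\in sB\}\in[\|x\|,\infty],\qquad |y|_*=\sup_{b\in B}\langle y,b\rangle.$$

**Lemma 1.7.** *Suppose that $\mathbb P(p+\xi\in C)>0$ for some $p\in H$. Then there are $q\in C$ and a set $B$ as above such that $q+B\subset C$ and almost every path of $\omega$ is uniformly continuous for $|\cdot|_B$ on bounded intervals.*

*Proof.* The vectors $\zeta=(\xi_0-\xi_1)/2$ and $\zeta'=(\xi_0+\xi_1)/2$ are independent, and with positive probability both points $p+\zeta'\pm\zeta$ lie in $C$. By Fubini's theorem there is $q$ such that both points $q\pm\zeta$ lie in $C$ with positive probability. In particular, $q\in C$.

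Let $B$ be the intersection of $C-q$, $q-C$, and the closed unit ball. Then $\mathbb P(|\xi|_B<\infty)>0$. The zero–one law for linear subspaces and Fernique's theorem for measurable seminorms [22, Chapter 2] give $\mathbb E|\xi|_B^4<\infty$.

Now $\mathbb E|\omega(t)-\omega(s)|_B^4=(t-s)^2\mathbb E|\xi|_B^4$. Kolmogorov's chaining argument, which uses only the triangle inequality, gives local Hölder continuity for $|\cdot|_B$ on the dyadic rationals. It extends to all times because $\omega$ is continuous in $H$ and $|\cdot|_B$ is lower semicontinuous. □

## 2. Main results

The following theorem answers both questions.

**Theorem 2.1.** *Let $H$ be separable, let $C\subset H$ be closed and convex, and let $F:H\to H$ be $k$-Lipschitzian. Assume that*

- (H1) *$F+KQ$ is strongly monotone for some $K\ge0$;*
- (H2) *$\liminf_{\|x\|\to\infty}\langle F(x),x\rangle/\|x\|^2>0$;*
- (H3) *$\mathbb P(p+\xi\in C)>0$ for some $p\in H$.*

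*Then there is a probability measure $\pi$ on $C$, determined by $F$, $C$, and $Q$ alone, with the following property. Let $\{T_i\}_{i=1}^N$ be any nonexpansive family with common fixed point set $C$, and let $\beta\in[0,1)$, $\mu>0$, and $x_0\in H$. If*

- (i) *$c_n>0$ and $\lambda_n/c_n\to0$,*
- (ii) *$\sum_n\lambda_n=\infty$,*

*then the sequence (1.4) converges in distribution to $\pi$ with respect to the norm topology.*

*Proof.* Take $q$ and $B$ from Lemma 1.7. Translations preserve the hypotheses, so we assume $q=0$. Thus $B\subset C$.

Fix the family and $\beta$. A *run* is a finite recursion

$$x_{n+1}=S_nx_n-\gamma_nF(W_nx_n)+\omega(t_{n+1})-\omega(t_n),\quad0\le n<m,\tag{2.1}$$

with arbitrary $\gamma_n\ge0$, arbitrary weights having $c_n>0$, and $t_n=\gamma_0+\dots+\gamma_{n-1}$. Its *length* is $t_m$ and its *mesh* is $\max_n\gamma_n/c_n$. The mesh bounds each $\gamma_n$. A finite piece of (1.4) has the law of a run. The letter $M$ denotes constants that may change from line to line.

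In Steps 1–3 we fix $L>0$ and one path $\omega$ with the continuity given by Lemma 1.7. We consider runs that start at $0$ and have length at most $L+1$ and mesh at most $1$.

Let $\omega_l$ be the piecewise linear interpolant of $\omega$ on $l$ equal subintervals of $[0,L+1]$. Then $\varepsilon_l:=\sup_t|\omega(t)-\omega_l(t)|_B\to0$. Fix $l_0$ such that $\varepsilon_l\le1/4$ for $l\ge l_0$.

*Step 1. Uniform bounds.* Let the run be driven by $\psi$, where $\psi$ is $\omega$ or one of the $\omega_l$ with $l\ge l_0$. Put $e_n=x_n-S_nx_n$ and $r_n=r_n(x_n)$. We claim that

$$\max_n\|x_n\|+\sum_{n<m}\big(|e_n|_*+c_nr_n^2\big)\le M,\tag{2.2}$$

with $M$ independent of the run and of $\psi$.

Let $\zeta_n=\psi(t_n)-\omega_{l_0}(t_n)\in\frac12B$ and $z_n=x_n-\zeta_n$. For $b\in B$, the point $p=\zeta_n+b/2$ belongs to $C$. Applying Lemma 1.3 with this $p$, expanding, and taking the supremum over $b$, we obtain

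$$\|z_n-e_n\|^2+|e_n|_*+c_nr_n^2\le\|z_n\|^2.\tag{2.3}$$

On the other hand,

$$z_{n+1}=z_n-e_n-\gamma_nF(W_nx_n)+\omega_{l_0}(t_{n+1})-\omega_{l_0}(t_n).$$

Since $\omega_{l_0}$ is Lipschitzian, $\|z_{n+1}\|\le\|z_n-e_n\|+M\gamma_n(1+\|z_n\|)$. By (2.3) and Gronwall's inequality, the $z_n$ are uniformly bounded. Hence $\|z_{n+1}\|^2\le\|z_n-e_n\|^2+M\gamma_n$, and summing (2.3) proves (2.2).

*Step 2. Replacing $\omega$ by $\omega_l$.* Let $x_n$ and $x_n'$ come from the same run, driven by $\omega$ and by $\omega_l$ respectively, where $l\ge l_0$. Now put $\zeta_n=\omega(t_n)-\omega_l(t_n)$ and $z_n=x_n-x_n'-\zeta_n$. Since $S_n$ is nonexpansive,

$$\|S_nx_n-S_nx_n'-\zeta_n\|^2\le\|z_n\|^2+2\langle e_n-e_n',\zeta_n\rangle\le\|z_n\|^2+2\varepsilon_l\big(|e_n|_*+|e_n'|_*\big).$$

The vector $z_{n+1}$ differs from $S_nx_n-S_nx_n'-\zeta_n$ by at most $k\gamma_n(\|z_n\|+\varepsilon_l)$. Consequently,

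$$\|z_{n+1}\|^2\le(1+M\gamma_n)\|z_n\|^2+M\varepsilon_l\big(|e_n|_*+|e_n'|_*+\gamma_n\big).$$

From (2.2) and Gronwall's inequality we get, with $M$ independent of $l$ and of the run,

$$\|x_m-x_m'\|\le M\sqrt{\varepsilon_l}.\tag{2.4}$$

*Step 3. The limit on a bounded interval.* Consider a sequence of runs whose meshes tend to $0$ and whose lengths tend to $L$. Fix $l\ge l_0$. Let $u=u_l$ and $g$ be given by Lemma 1.5 on $[0,L+1]$, with $\psi=\omega_l$ and $u(0)=0$. The function $g$ is essentially bounded.

For the run driven by $\omega_l$, put $v_n=x_n'-u(t_n)$ and $r_n=r_n(x_n')$. Let $\bar x(t)=x_n'$ on $[t_n,t_{n+1})$, and $\bar x(t)=0$ for $t\ge t_m$. We have

$$v_{n+1}=S_nx_n'-u(t_n)+\int_{t_n}^{t_{n+1}}\big[g(t)+F(u(t))-F(W_nx_n')\big]\,dt.$$

As $u(t_n)\in C$, both $S_nx_n'$ and $W_nx_n'$ lie within $\|v_n\|$ of $u(t_n)$. Squaring and using $\|S_nx_n'-x_n'\|\le r_n$ gives

$$\|v_{n+1}\|^2\le(1+2k\gamma_n)\|v_n\|^2+2\int_{t_n}^{t_{n+1}}\langle g,\bar x-u\rangle\,dt+M_l\gamma_n(\gamma_n+r_n),$$

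where $M_l$ may depend on $l$. Summation and Gronwall's inequality yield

$$\|v_m\|^2\le e^{2k(L+1)}\Big[2\max_{0\le n\le m}\int_0^{t_n}\langle g,\bar x-u\rangle\,dt+M_l\sum_{n<m}\gamma_n(\gamma_n+r_n)\Big].\tag{2.5}$$

By (2.2), $\sum\gamma_nr_n^2$ is at most $M$ times the mesh. Thus the last sum in (2.5) tends to zero, and $\bar x-T_i\bar x\to0$ in $L^2(0,L+1;H)$ for every $i$.

Every subsequence of runs has a further subsequence along which $\bar x$ converges weakly in this space to some $\bar x_\infty$, and the maximizing times in (2.5) converge to some $s$. Apply Lemma 1.4 to the nonexpansive mappings $v\mapsto T_i\circ v$ of $L^2(0,L+1;H)$. It shows that $\bar x_\infty(t)\in C$ almost everywhere. The maximum in (2.5) therefore tends to $\int_0^s\langle g,\bar x_\infty-u\rangle\,dt$, which is nonpositive by (1.5). Hence $x_m'\to u_l(L)$ along the whole sequence.

Together with (2.4), this gives $\limsup\|x_m-u_l(L)\|\le M\sqrt{\varepsilon_l}$ for all $l\ge l_0$. It follows that $\{u_l(L)\}$ is a Cauchy sequence and

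$$x_m\longrightarrow X_L(\omega):=\lim_{l\to\infty}u_l(L)\in C.\tag{2.6}$$

This holds for almost every $\omega$. The law $\pi_L$ of $X_L$ does not involve the $T_i$, the weights, or $\beta$.

*Step 4. Loss of memory.* From now on $\omega$ is random, and initial points may be random and independent of $\omega$.

Let $\eta$ be a modulus of strong monotonicity of $F+KQ$. By (H1), (H2), and Lipschitz continuity, there are $\nu>0$ and $h\in(0,1]$ such that, for $0\le s\le h/(1-\beta)$, we have $\max\{\nu,\eta\}s\le1$, the mapping $I-s(F+KQ)$ is $(1-\eta s/2)$-Lipschitzian, and

$$\|w-sF(w)\|^2\le(1-\nu s)\|w\|^2+Ms,\quad\forall w\in H.$$

We consider only runs of mesh at most $h$. With $s=\gamma_n/(1-\beta)$,

$$S_nx-\gamma_nF(W_nx)=\beta x+(1-\beta)(I-sF)W_nx.\tag{2.7}$$

Convexity gives $\mathbb E\|x_{n+1}\|^2\le(1-\nu\gamma_n)\mathbb E\|x_n\|^2+M\gamma_n$. So, for some $A_0>0$,

$$\mathbb E\|x_n\|^2\le e^{-\nu t_n}\mathbb E\|x_0\|^2+A_0/2.\tag{2.8}$$

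Write the noise increments as $\sqrt{\gamma_n}\xi_n$, and let $x_n,x_n'$ be generated by the same run from $x_0,x_0'$. Let $y_n$ be generated from $y_0=x_0'$ with $\xi_n$ replaced by

$$\tilde\xi_n=\xi_n+Qw_n,\qquad w_n=K\sqrt{\gamma_n}\,(W_nx_n-W_ny_n).$$

By (2.7) and the choice of $h$,

$$\|x_{n+1}-y_{n+1}\|\le(1-\eta\gamma_n/2)\|x_n-y_n\|.\tag{2.9}$$

The initial points and $\tilde\xi_0,\dots,\tilde\xi_{n-1}$ determine $w_n$. Conditionally on them, $\tilde\xi_n$ is Gaussian with mean $Qw_n$ and covariance $Q$. Its relative entropy with respect to the law of $\xi$ is $\frac12\langle Qw_n,w_n\rangle$. Relative entropy obeys the chain rule and does not increase under measurable mappings. Therefore (2.9) gives

$$\operatorname{Ent}(\operatorname{Law}y_n\,|\operatorname{Law}x_n')\le K_1\mathbb E\|x_0-x_0'\|^2,\qquad K_1=K^2\|Q\|/\eta.\tag{2.10}$$

Apply (2.9), (2.10), and Lemma 1.6 to deterministic initial points, and then integrate. This yields

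$$d(\operatorname{Law}x_n,\operatorname{Law}x_n')\le K_2\mathbb E\|x_0-x_0'\|,\qquad K_2=1+\sqrt{K_1/2}.\tag{2.11}$$

Let $D(L,A)$ be the supremum of the distance $d$ between the two final laws, over all runs of length at least $L$ and all pairs of initial laws with second moments at most $A$. As $L\to\infty$, it decreases to a limit $D(A)\le1$. By (2.8), $D(A)\le D(A_0)$ for every $A$. We show that $D(A_0)=0$.

Take initial laws with second moments at most $A_0$, and a run of length at least $L+s+1$, where $s>0$. Let $n$ be the first index with $t_n\ge s$. By (2.8) and (2.9),

$$\mathbb E\|x_n-y_n\|^2\le4A_0e^{-\eta s},\qquad\mathbb E\|x_n'\|^2\le2A_0,\qquad\mathbb E\|y_n\|^2\le12A_0.$$

Put $\varepsilon=\frac12e^{-4K_1A_0}$. By (2.10) and Lemma 1.6, the laws of $y_n$ and $x_n'$ have a common part of mass $\varepsilon$. Thus there are probability measures $\chi,\rho,\rho'$ with

$$\operatorname{Law}y_n=\varepsilon\chi+(1-\varepsilon)\rho,\qquad\operatorname{Law}x_n'=\varepsilon\chi+(1-\varepsilon)\rho'.$$

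The second moments of $\rho$ and $\rho'$ are at most $24A_0$.

Apply the remainder of the run, with unshifted noise, to each of $x_n$, $y_n$, and $x_n'$. Use (2.11) for the first two and the decomposition above for the last two. We obtain

$$D(L+s+1,A_0)\le2K_2\sqrt{A_0}\,e^{-\eta s/2}+(1-\varepsilon)D(L,24A_0).$$

Letting $L\to\infty$ and then $s\to\infty$ gives $D(A_0)\le(1-\varepsilon)D(A_0)$. Hence

$$\lim_{L\to\infty}D(L,A)=0\quad\text{for every }A.\tag{2.12}$$

*Step 5. Conclusion.* Consider any sequence of runs with meshes tending to zero, lengths tending to infinity, and bounded initial second moments. Let $\rho_j$ be the final law of the $j$th run. By (2.8), for large $j$ all second moments along these runs are bounded by some $A$.

Fix $L$, and cut the $j$th run at the last index from which the remaining length is at least $L$. The lengths of the remainders tend to $L$. If they are started at $0$, their final laws tend to $\pi_L$ by (2.6). Therefore

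$$\limsup_{j\to\infty}d(\rho_j,\pi_L)\le D(L,A).$$

By (2.12) and completeness, $\pi_L$ has a limit $\pi$ as $L\to\infty$, and

$$\rho_j\longrightarrow\pi.\tag{2.13}$$

Like each $\pi_L$, the measure $\pi$ is carried by $C$ and is independent of the family and the parameters.

Finally, consider (1.4). Its second moments are bounded, by (2.8) applied to a tail. By (ii), we can choose $m_j\to\infty$ with $\sum_{n=m_j}^{j-1}\gamma_n\to\infty$. By (i), the pieces from $m_j$ to $j$ have meshes tending to zero. So (2.13) gives $\operatorname{Law}x_j\to\pi$. □

We first check that Theorem 1.1 is contained in this result.

**Corollary 2.2.** *Let $H$ be any real Hilbert space, and let $F$ be Lipschitzian and strongly monotone. Under* (i) *and* (ii), *the sequence (1.2) converges strongly to the solution $x^*$ of (1.3).*

*Proof.* Pass to a separable closed subspace that contains $x_0$ and $x^*$ and is invariant under $F$ and the $T_i$. Hypotheses (H1)–(H3) hold with $Q=0$. In the preceding proof we may take $q=x^*$ and $B=\{0\}$. By (1.3), every $u_l$ is constantly $x^*$, so $\pi=\delta_{x^*}$. For a deterministic sequence, convergence in distribution is norm convergence. □

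At the opposite extreme, no monotonicity is required.

**Corollary 2.3.** *Let $H$ be finite-dimensional, let $C$ have nonempty interior, and let $Q$ be invertible. Then the conclusion of Theorem 2.1 holds for every Lipschitzian $F$ satisfying* (H2).

*If moreover $F=\nabla f$ and $Q=2\theta I$, then $\pi$ has density proportional to $e^{-f/\theta}\mathbf 1_C$. In this case, for every $\varepsilon>0$ there is $\theta_0>0$, depending only on $f$, $C$, and $\varepsilon$, such that for $0<\theta\le\theta_0$,*

$$\limsup_{n\to\infty}\mathbb P\big(\operatorname{dist}(x_n,\operatorname{argmin}_Cf)\ge\varepsilon\big)\le\varepsilon.\tag{2.14}$$

*Proof.* Hypothesis (H1) holds for large $K$, and (H3) is clear.

In the gradient case, (H2) makes $f$ grow at least quadratically. Let $\rho_j$ have density proportional to $\exp\big(-[f+\frac j2\operatorname{dist}(\cdot,C)^2]/\theta\big)$. By dominated convergence, these laws have bounded second moments and tend to the asserted law. It is classical that $\rho_j$ is stationary for the Langevin equation

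$$dZ=-\big[\nabla f(Z)+j(Z-P_CZ)\big]\,dt+d\omega,$$

whose drift is Lipschitzian.

Since $\pi$ does not depend on the family or on $\beta$, take $N=1$, $T_1=P_C$, and $\beta=0$. Consider the run of length $j$ with initial law $\rho_j$, constant step $\gamma\le1/(2j)$, and weight $j\gamma$. Its mesh is at most $2/j$. For fixed $j$, each step differs from an Euler step for $Z$ by $O(\gamma^2(1+\|x_n\|))$. By Gronwall's inequality, its final law is within $1/j$ of $\rho_j$ when $\gamma$ is small enough. Now (2.13) gives $\pi=\lim\rho_j$.

On the closed set $E=\{x\in C:\operatorname{dist}(x,\operatorname{argmin}_Cf)\ge\varepsilon\}$ we have $f\ge\min_Cf+2\delta$ for some $\delta>0$. The set $\{x\in C:f(x)\le\min_Cf+\delta\}$ has positive volume. Thus $\pi(E)\to0$ as $\theta\to0$, and the portmanteau theorem yields (2.14). □

**Remark 2.4.** The hypotheses also cover nonmonotone problems in infinite dimension. Let $F=G+J^*\Phi J$, where $G$ is Lipschitzian and strongly monotone, $J$ is compact and linear, and $\Phi$ is bounded and Lipschitzian. Then (H2) holds. If $Q$ is injective, weak compactness gives $\|Jx\|^2\le\varepsilon\|x\|^2+K_\varepsilon\langle Qx,x\rangle$ for every $\varepsilon>0$, so (H1) holds too.

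Hypothesis (H3) does not require interior points. It holds for the positive cone of $L^2(0,1)$ whenever $\xi$ has bounded sample paths, with $p$ a large constant function.

For $Q=0$, hypothesis (H3) says only that $C\neq\emptyset$. In general it cannot be reduced to this. Below, relative interior means interior in the closed affine hull.

**Theorem 2.5.** *Let $H$ be separable, and let $C$ be closed, convex, and not affine, with a relative interior point $q$. Suppose that* (H3) *fails, and let $\beta\in[0,1)$. Then there are a nonexpansive mapping $T$ with $\operatorname{Fix}(T)=C$ and a number $\eta>0$ with the following property.*

*Take $N=1$, $T_1=T$, and $F(x)=\eta(x-q)$. For every $x_0$, every $\mu>0$, and every sequence $\lambda_n\to0$ with $\sum\lambda_n=\infty$, there are weights $\alpha_n\in[\frac14,\frac12]$ with $\alpha_{n+1}-\alpha_n\to0$ for which (1.4) does not converge in distribution.*

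*Proof.* Assume $q=0$. Let $V$ be the closed span of $C$, and let $x^\perp$ denote the component of $x$ in $V^\perp$. The set $C$ contains the closed ball of $V$ of some radius $\varrho>0$ centered at $0$.

A centered Gaussian measure charges every ball about $0$. Since (H3) fails, it follows that $\sigma^2:=\mathbb E\|\xi^\perp\|^2>0$. Put $\tau=\operatorname{tr}Q$.

Since $C\ne V$, there are a unit vector $e\in V$ and $b>0$ such that $\ell(x):=\langle e,x\rangle\ge-b$ on $C$. Define

$$Rx=x-x^\perp+\Big(\sqrt{(\ell(x)+b)^2+\|x^\perp\|^2}-\ell(x)-b\Big)e,\qquad T=P_CR.$$

On $\mathbb Re\oplus V^\perp$ the mapping $R$ acts as $z\mapsto(\|z+be\|-b)e$, and it leaves the complementary component unchanged. So $R$ is nonexpansive and fixes $C$. Hence $T$ is nonexpansive with $\operatorname{Fix}(T)=C$.

Fix $\alpha\in\{\frac14,\frac12\}$, and let $W$ and $S$ be the corresponding mappings. Put

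$$a=(1-\beta)\alpha,\qquad\kappa_\alpha=\frac1{2b(2-a)},\qquad\varphi(x)=\ell(x)+\kappa_\alpha\|x^\perp\|^2,\qquad\Delta(x)=\|x\|^2-\|Sx\|^2.$$

Lemma 1.3, with $p=0$ and $p=\pm\varrho e$, gives

$$a(1-a)\|x^\perp\|^2\le\Delta(x),\qquad2\varrho|\ell(Sx-x)|\le\Delta(x).\tag{2.15}$$

Because $(Sx)^\perp=(1-a)x^\perp$, we have $\varphi(Sx)-\varphi(x)=a\big[\ell(Tx-x)-\|x^\perp\|^2/(2b)\big]$.

If $\|x\|\le\min\{\varrho,b/2\}$, then $Tx=Rx$ and

$$\ell(Tx-x)=\frac{\|x^\perp\|^2}{\sqrt{(\ell(x)+b)^2+\|x^\perp\|^2}+\ell(x)+b}.$$

The denominator is at least $b$ and lies within $2\|x\|$ of $2b$. Combining this with (2.15), which by itself handles larger $x$, we find $K_0=K_0(b,\varrho,\beta)$ such that

$$|\varphi(Sx)-\varphi(x)|\le K_0\|x\|\Delta(x),\quad\forall x\in H.\tag{2.16}$$

Write $x_{n+1}=v_n+\sqrt{\gamma_n}\xi_n$, where $v_n=S_nx_n-\gamma_n\eta W_nx_n$. For large $n$, (2.7) gives $\|v_n\|\le(1-\eta\gamma_n)\|x_n\|$. Thus, for any choice of weights,

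$$\limsup_{n\to\infty}\mathbb E\|x_n\|^2\le\tau/\eta.\tag{2.17}$$

Suppose for the moment that $\alpha_n=\alpha$ for all large $n$. As $\alpha\le\frac12$, the mapping $W$ is firmly nonexpansive, so $\langle Sx,Wx\rangle\ge\|Wx\|^2$. Hence $\|v_n\|\le\|Sx_n\|$ for large $n$, and

$$\begin{aligned}\mathbb E\|x_{n+1}\|^2&\le\mathbb E\|Sx_n\|^2+\tau\gamma_n,\\ \mathbb E\|x_{n+1}\|^4&\le\mathbb E\|Sx_n\|^4+6\tau\gamma_n\mathbb E\|x_n\|^2+3\tau^2\gamma_n^2.\end{aligned}$$

Let $t_m=\sum_{n<m}\gamma_n$. Since $\|x\|^2\Delta(x)\le\|x\|^4-\|Sx\|^4$, summation gives

$$\sum_{n<m}\mathbb E\Delta(x_n)\le(\tau+o(1))t_m,\qquad\sum_{n<m}\mathbb E\big[\|x_n\|^2\Delta(x_n)\big]\le\Big(\frac{6\tau^2}\eta+o(1)\Big)t_m.\tag{2.18}$$

Next, $v_n^\perp=\big(1-a-\gamma_n\eta(1-\alpha)\big)x_n^\perp$. Using (2.15), we obtain

$$\mathbb E\varphi(x_{n+1})=\mathbb E\varphi(Sx_n)+\gamma_n\big(\kappa_\alpha\sigma^2-\eta\,\mathbb E\ell(x_n)\big)+O\big(\gamma_n\mathbb E\Delta(x_n)\big).$$

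Subtract $\mathbb E\varphi(x_n)$ and sum over $n<m$. The sequence $\mathbb E\varphi(x_n)$ is bounded, and the error terms contribute $o(t_m)$. By (2.16), (2.18), and the Cauchy–Schwarz inequality,

$$\limsup_{m\to\infty}\Big|\frac\eta{t_m}\sum_{n<m}\gamma_n\mathbb E\ell(x_n)-\kappa_\alpha\sigma^2\Big|\le K_0\sqrt{6\tau^3/\eta}.\tag{2.19}$$

Put $\delta=(\kappa_{1/2}-\kappa_{1/4})\sigma^2/3>0$, and choose $\eta$ so large that the right side of (2.19) is less than $\delta$. Whatever the initial weights, the following hold:

- if $\alpha_n=\frac14$ eventually, then $\eta\,\mathbb E\ell(x_n)<\kappa_{1/4}\sigma^2+\delta$ infinitely often;
- if $\alpha_n=\frac12$ eventually, then $\eta\,\mathbb E\ell(x_n)>\kappa_{1/2}\sigma^2-\delta$ infinitely often.

We now choose the weights in stages. At stage $j$, move the weight to $\frac14$ for odd $j$ and to $\frac12$ for even $j$, by increments of size at most $1/j$. Hold it there until the corresponding inequality occurs.

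The resulting deterministic weights satisfy $\alpha_{n+1}-\alpha_n\to0$, and $\mathbb E\ell(x_n)$ does not converge. By (2.17), the variables $\ell(x_n)$ are uniformly integrable. Therefore $\{x_n\}$ does not converge in distribution. □

Thus, for nonaffine $C$ with nonempty relative interior, (1.4) converges in distribution for all data satisfying (H1), (H2), (i), and (ii) if and only if (H3) holds. This covers every nonaffine $C$ in finite dimension. We make no claim of necessity for affine sets or for sets with empty relative interior.
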